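# Exact Minimax Sequential Experimental Design under Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys a fixed number of labels per round from a pool of experiments and uses them to answer queries about a drifting linear model. We determine the smallest worst-case prediction error of any sequential policy. For every pool, query distribution and sufficiently small drift matrix, it is given, up to absolute constants and an additive term polylogarithmic in the horizon, by a convex design criterion. The criterion is built from a weighted geometric mean of the inverse information matrix and the drift matrix. One polynomial-time policy attains this error without knowing the query distribution or the size, directions or smoothness of the drift. As the drift slows, the policy also attains the exact minimax constant. We deduce a Kiefer–Wolfowitz theorem for drifting models. We also show that choosing designs without looking at the labels costs a worst-case factor of exactly $d^{2/3}$ when only the increments of the drift are controlled.

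## 1 Introduction

Optimal experimental design asks which measurements give the most accurate predictions for a given budget. For a fixed linear model the answer is classical. The error is a function of the inverse information matrix, the best design can be chosen before any label is seen, and maximizing the determinant minimizes the largest prediction variance [2, 3, 4].

When the model drifts, the learner must also decide how long each measurement stays useful. Si Salem [1] posed these two decisions as one transductive online problem and proved a regret bound against sequences of designs and sliding windows. That analysis separates the decisions: the queries determine the design, and a bandit algorithm selects one window for all directions. It leaves open how small the error can be made by an arbitrary policy.

Other work covers parts of this question. For known Gaussian dynamics, tracking error is described by a Riccati equation [5], and measurement schedules can be found by convex programming [6, 7]. With passively collected data, there are dynamic regret bounds under a scalar drift budget [8, 9]. Demidovich and Richtárik [10] determine the passive minimax error for a known drift speed, up to a squared condition number. They list adaptation and the optimal dependence on conditioning as open in their model. Bu et al. [11] combine active sampling with an estimated scalar drift rate, and Ye et al. [12] learn a Kalman filter for a given sensor. To our knowledge, no existing result answers the following question:

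*What is the smallest error achievable by jointly choosing data acquisition and data freshness, and can it be achieved when the drift is unknown?*

We answer it for drifts ranging from random walks to persistent trends. The answer is a design criterion in which the pool, the queries and the drift interact as matrices, with no commutativity or conditioning assumption. Our lower bound covers all policies, including those that know the drift class and use the deployment feedback of [1]. Our policy learns a matrix-valued combination of windows. It then moves the design along the gradient of the variance of that fitted combination, which sends labels to the directions in which data expire quickly.

Several ingredients are inherited. Least favorable Gaussian priors and exact adaptation go back to Pinsker and Efromovich [13, 14]. The game between filters and spectra comes from robust filtering [15], and the time-averaging of schedules from [6]. Our scalar constant is a water-filling computation, as expected from the link between causal minimax estimation and channel capacity [16]. The convex duality in Theorem 3 is an instance of general equivalence theory [3, 4]. The new contributions are the matrix characterization of the risk, its exact adaptive attainment, and their consequences for design.

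Section 2 formulates the problem, Section 3 states the results, and Section 4 gives examples. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 System Model

**Data Collection.** The pool $\mathcal X\subset\mathbb R^d$ is finite and spans $\mathbb R^d$. In round $t\in[T]$, the policy picks a probability vector $\boldsymbol\pi_t$ on $\mathcal X$ and runs experiment $x$ a total of $M\pi_{t,x}$ times. As in [1], counts may be fractional: $k$ runs return a label sum distributed as $\mathcal N(k\,x\cdot\beta_t,k\sigma^2)$, where $\beta_t$ is the current model. The information matrix of a design is

$$V_{\boldsymbol\pi}=\frac M{\sigma^2}\sum_{x\in\mathcal X}\pi_x\,xx^\top .$$

A batch with information $V\succ0$ gives a least-squares estimate distributed as $\mathcal N(\beta_t,V^{-1})$. We choose coordinates in which a D-optimal design $\boldsymbol\pi^{\rm D}$ has information $I$. The Kiefer–Wolfowitz theorem [2] then gives $M\|x\|^2\le d\sigma^2$ on $\mathcal X$, so $V_{\boldsymbol\pi}\preceq dI$ for every design.

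**Model Retraining.** Any estimator based on past data is allowed, and no retention limit is imposed. Linear estimators will play a special role. A *filter* is a finitely supported sequence $H=(H_k)_{k\ge0}$ of $d\times d$ matrices with $\sum_kH_k=I$. It maps batch estimates $b_t$ to $\sum_kH_kb_{t-k}$.

Let $\mathsf B_w$ be the uniform average over lags $0,\dots,w-1$. Every filter can be written as $H=\sum_wC_w\mathsf B_w$, with $C_w=w(H_{w-1}-H_w)$. Its *windows* are the $w$ with $C_w\ne0$, and its *weight* is $\sum_w\|C_w\|$, in operator norm. Under a fixed design, the estimators of [1] are the filters with one window.

**Model Deployment.** After the batch is collected, a query $z_t\in\mathbb R^d$ arrives and the policy predicts $\hat y_t$. It then observes $\xi_t=(z_t\cdot\beta_t+n_t-\hat y_t)^2$, where $n_t\sim\mathcal N(0,\sigma^2)$ is fresh noise.

### 2.2 Policies and Performance Metric

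**Policies.** A policy $\mathcal P$ may randomize and may use everything it has observed. It is *label-oblivious* if its designs depend only on the queries and its internal randomness. The policy of [1] is label-oblivious.

**Assumption 1.** *$T\ge\max\{2,|\mathcal X|\}$, and $\|z_t\|^2\le\rho$ for a known $\rho>0$.*

**Assumption 2.** *The queries are i.i.d. and independent of the path $(\beta_t)$, with $A=\mathbb E\,z_tz_t^\top$.*

For queries from the pool, one can take $\rho=d\sigma^2/M$.

**Drift Classes.** The path is chosen in advance, possibly at random. Extend it by $\beta_t=\beta_1$ for $t<1$ and $\beta_t=\beta_T$ for $t>T$, and put $\delta_t=\beta_t-\beta_{t-1}$. For $s\in[1/2,1]$ and $Q\succeq0$, let $\mathcal B_s(Q)$ be the set of path laws with

$$\frac1T\sum_{t\in\mathbb Z}\mathbb E\,(\beta_{t+h}-\beta_t)(\beta_{t+h}-\beta_t)^\top\preceq h^{2s}Q\qquad\text{for all integers }h\ge1 .$$

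For $s=1$ this says just that $\frac1T\sum_t\mathbb E\,\delta_t\delta_t^\top\preceq Q$. In particular, every deterministic path belongs to $\mathcal B_1(Q)$ for its own empirical $Q$. The class $\mathcal B_{1/2}(Q)$ contains the random walks with step covariance $Q$, and intermediate values of $s$ cover fractional Brownian motions.

**Performance Metric.** The worst-case risk of a policy and the minimax risk are

$$\mathfrak R_T(\mathcal P;Q)=\sup_{\mathcal B_s(Q)}\sum_{t=1}^T\mathbb E(\hat y_t-z_t\cdot\beta_t)^2,\qquad \mathfrak M_T(Q)=\inf_{\mathcal P}\mathfrak R_T(\mathcal P;Q).$$

The infimum includes policies that know $s$, $Q$ and the query law. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Theoretical Analysis

### 3.1 Coupling of Experimental Design and Data Freshness

Put $p=1/(2s+1)$ and define

$$P_{\boldsymbol\pi}=V_{\boldsymbol\pi}^{-1/2}\big(V_{\boldsymbol\pi}^{1/2}QV_{\boldsymbol\pi}^{1/2}\big)^{p}\,V_{\boldsymbol\pi}^{-1/2},\qquad 
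\Psi_s(A,Q)=\inf_{\boldsymbol\pi:\,V_{\boldsymbol\pi}\succ0}\operatorname{tr}(AP_{\boldsymbol\pi}).$$

The matrix $P_{\boldsymbol\pi}$ is the geometric mean of $V_{\boldsymbol\pi}^{-1}$ and $Q$ with weights $1-p$ and $p$. For $Q\succ0$ it equals $Q^{1/2}(Q^{1/2}V_{\boldsymbol\pi}Q^{1/2})^{p-1}Q^{1/2}$. It is therefore convex and decreasing in $V_{\boldsymbol\pi}$, and by continuity this also holds for singular $Q$.

Let $\mathcal P^{\rm JDF}$ be the joint design–freshness policy of Section 3.2. Its only inputs are $\mathcal X,M,\sigma,\rho$ and $T$.

**Theorem 1 (Minimax risk).** *Under Assumptions 1–2, suppose that $Mx^\top Qx\le\sigma^2$ for all $x\in\mathcal X$ and that $\rho\Psi_s(A,Q)\le\sigma^4$. Then*

$$\tfrac1{15}\,T\,\Psi_s(A,Q)\le\mathfrak M_T(Q)\le\mathfrak R_T(\mathcal P^{\rm JDF};Q)\le C\big(T\,\Psi_s(A,Q)+\rho\,d^7\log^{17}T\big).$$

Both conditions hold once the drift is slow enough. The constants in the leading term do not depend on the dimension or on any condition number. We have not optimized the additive term.

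In the limit of slow drift, the constant-factor gap between the policy and the minimax risk disappears. Write $Q_n=Q/n^{2s+1}$, so that data stay useful for about $n$ rounds.

**Theorem 2 (Exact adaptation).** *Under Assumptions 1–2, fix $\mathcal X,M,\sigma,\rho,s,Q$ and the query law. Let $T,n\to\infty$ with $n\le T/\log^{18}T$. Then*

$$\lim\frac nT\,\mathfrak R_T(\mathcal P^{\rm JDF};Q_n)=\lim\frac nT\,\mathfrak M_T(Q_n)=:\Psi_s^\star(A,Q).$$

*The limit satisfies $c_s\Psi_s\le\Psi_s^\star\le C\Psi_s$, where $c_s\ge1/6$ depends only on $s$ and $c_1=(12/\pi^2)^{1/3}$. If $A$, $Q$ and all $V_{\boldsymbol\pi}$ are diagonal, then $\Psi_s^\star=c_s\Psi_s$.*

Thus ignorance of the drift costs nothing to first order. The policy never reads $\xi_t$, so deployment feedback has no first-order minimax value either.

For the hardest distribution of queries on an arbitrary pool, the limit has a closed form. Let $A_\mu=\sum_x\mu_xxx^\top$ and $\Phi_p(\boldsymbol\pi)=\operatorname{tr}\big[(Q^{1/2}V_{\boldsymbol\pi}Q^{1/2})^p\big]$.

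**Theorem 3 (Equivalence theorem under drift).** *Let $Q\succ0$. A design $\boldsymbol\pi^\star$ maximizes $\Phi_p$ if and only if it minimizes $\max_{x\in\mathcal X}x^\top P_{\boldsymbol\pi}x$ among nonsingular designs. Moreover,*

$$\max_{\mu}\Psi_s^\star(A_\mu,Q)=c_s\,\frac{\sigma^2}{M}\,\Phi_p(\boldsymbol\pi^\star),$$

*and $\mu=\boldsymbol\pi^\star$ is a least favorable query distribution.*

Drift therefore replaces the determinant by the trace of a fractional power: a cube root for $s=1$ and a square root for $s=1/2$. The classical theorem is the formal limit $p\to0$.

The optimal design depends on $Q$, which the queries do not reveal. This has an exact cost for label-oblivious policies.

**Theorem 4 (Price of decoupling).** *Consider the limit of Theorem 2.*

*(a) For every $d$ there are a pool, a query law and matrices $Q^{(1)},\dots,Q^{(d)}$ such that every sequence of label-oblivious policies satisfies*

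$$\liminf\ \max_i\ \frac{\mathfrak R_T(\mathcal P;Q^{(i)}_n)}{\mathfrak M_T(Q^{(i)}_n)}\ \ge\ d^{1-p}.$$

*(b) On every pool, there is a policy that always uses $\boldsymbol\pi^{\rm D}$, knows none of $s,Q,A$, and satisfies $\limsup\frac nT\mathfrak R_T(\mathcal P;Q_n)\le d^{1-p}\Psi_s^\star(A,Q)$.*

### 3.2 Joint Design–Freshness Policy

Let $\ell=\lceil\log_2T\rceil$. The policy has three parameters: a nonempty set of windows $\mathcal W\subseteq[T]$, a weight bound $R\in[1,5T^2]$, and an exploration rate $\epsilon\in[\frac1{10T},\frac1{10}]$. The policy $\mathcal P^{\rm JDF}$ uses

$$\mathcal W=\{k2^j\le T:\ 1\le k\le\ell,\ j\ge0\},\qquad R=5\sqrt d\,\ell,\qquad\epsilon=\frac1{10\ell}.$$

Rescale queries and predictions so that $\rho=1$. For a large absolute constant $C_0$, set

$$Y=10\sqrt{\ell/\epsilon},\qquad\gamma=\frac{C_0d^2|\mathcal W|R^2\ell^2}{\epsilon},\qquad G=\frac{\gamma d^3}{\epsilon^7},\qquad\eta=\frac{\epsilon^2}{dG}.$$

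The policy holds a state $\boldsymbol\pi$, which is initially uniform. Rounds $2,\dots,T$ are divided into epochs, and the state changes only between epochs.

**Acquisition.** Each round has a training batch with allocation $(1-2\epsilon)\boldsymbol\pi+\epsilon\boldsymbol\pi^{\rm D}$ and a validation batch with allocation $\epsilon\boldsymbol\pi^{\rm D}$. Their information matrices are $U_{\boldsymbol\pi}=(1-2\epsilon)V_{\boldsymbol\pi}+\epsilon I$ and $\epsilon I$. Denote their estimates by $b_t=\beta_t+\nu_t$ and $b_t'=\beta_t+\nu_t'$.

**Freshness.** Put $b_j=b_1$ for $j\le0$, and let $\bar b_{t,w}=\frac1w\sum_{k=0}^{w-1}b_{t-k}$. For $\theta=(C_w,c_w)_{w\in\mathcal W}$, with matrices $C_w$ and vectors $c_w$, define the feature vector $\varphi_t$ by

$$\theta\cdot\varphi_t=z_t^\top\sum_{w\in\mathcal W}\big[C_w(\bar b_{t,w}-b_t)+(1-t/w)_+\,c_w\big].$$

The vectors $c_w$ correct for the padding before round 1. The filter associated with $\theta$ is $H(\theta)=\mathsf B_1+\sum_wC_w(\mathsf B_w-\mathsf B_1)$. Let

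$$\Theta=\Big\{\theta:\ \sum_w\|C_w\|\le R,\ \sum_w\|c_w\|\le R\sqrt d\,Y\Big\}.$$

The policy predicts $\hat y_t=z_t\cdot b_t+u_t$. Here $u_1=0$, and for $t\ge2$, $u_t\in[-Y,Y]$ is the output of the online regression algorithm (T3) of Appendix A. That algorithm is run with features $\varphi_t$, labels $y_t=z_t\cdot(b_t'-b_t)$ clipped to $[-Y,Y]$, and regularization $1/\max_\Theta\|\theta\|^2$.

**Design Update.** Suppose the current epoch began at $t_0$. For an interval $\mathcal J$ inside it, let $\hat\theta_{\mathcal J}$ minimize $\sum_{t\in\mathcal J}(\theta\cdot\varphi_t-y_t)^2$ over $\Theta$. Define

$$v_{\mathcal J}(\theta,\boldsymbol\pi)=\sum_{t\in\mathcal J}\sum_{k=0}^{t-t_0}z_t^\top H_k(\theta)U_{\boldsymbol\pi}^{-1}H_k(\theta)^\top z_t,\qquad g_{\mathcal J}=-\nabla_{\boldsymbol\pi}v_{\mathcal J}(\hat\theta_{\mathcal J},\boldsymbol\pi).$$

The epoch closes after the first round $t$ at which some $\mathcal J=[t',t]$, with $t'\ge t_0$, has $v_{\mathcal J}(\hat\theta_{\mathcal J},\boldsymbol\pi)>G$. Let $g=g_{[t_0,t-1]}$, which is zero if that interval is empty. The state then takes a fixed-share step [20]:

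$$\pi_x\leftarrow\Big(1-\frac1T\Big)\frac{\pi_xe^{\eta g_x}}{\sum_{x'}\pi_{x'}e^{\eta g_{x'}}}+\frac1{T|\mathcal X|}.$$

Epoch length is thus measured in fitted variance, which is observable and adjusts to the unknown time scale of the drift. The policy needs polynomially many arithmetic operations and convex least-squares fits.

Its basic guarantee holds for arbitrary query sequences. For an interval $\mathcal I$, define the squared bias plus variance of a design and a filter by

$$L_{\mathcal I}(\boldsymbol\pi,H)=\sum_{t\in\mathcal I}\Big[\Big(z_t\cdot\Big(\beta_t-\sum_kH_k\beta_{t-k}\Big)\Big)^2+\sum_kz_t^\top H_kV_{\boldsymbol\pi}^{-1}H_k^\top z_t\Big].$$

**Theorem 5 (Oracle inequality).** *Under Assumption 1, fix any queries and any path with $\max_t\|\beta_t-\beta_1\|\le T^3$. For every interval $\mathcal I\subseteq[T]$, nonsingular design $\boldsymbol\pi^\star$, and filter $H^\star$ with windows in $\mathcal W$ and weight at most $R$,*

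$$\sum_{t\in\mathcal I}\mathbb E(\hat y_t-z_t\cdot\beta_t)^2\le(1+C\epsilon)\,L_{\mathcal I}(\boldsymbol\pi^\star,H^\star)+\frac{C\rho\,d^6|\mathcal W|R^2\ell^3}{\epsilon^{10}} .$$

The additive term depends on the number of windows but not on their lengths. This is essential for Theorem 2, where the optimal total error can be far below $\sqrt T$.

## 4 Examples

**Separate Streams.** Let $V_{\boldsymbol\pi}=d\operatorname{diag}(\boldsymbol\pi)$, $A=\operatorname{diag}(a_i)$ and $Q=\operatorname{diag}(q_i)$. The criterion is $\sum_ia_iq_i^p(d\pi_i)^{p-1}$, which is minimized at $\pi_i\propto(a_iq_i^p)^{1/(2-p)}$. For $s=1$, the classical allocation $\pi_i\propto a_i^{1/2}$ becomes $\pi_i\propto a_i^{3/5}q_i^{1/5}$.

**One Window Is Not Enough.** In the same pool take $d=2$, $A=\operatorname{diag}(a,1)$, and a random walk with $Q=\operatorname{diag}(q,0)$, where $a,q\le1/2$. Any fixed design with window $w$ has steady-state error at least

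$$\frac1{2w}+aq\,\frac{(w-1)(2w-1)}{6w}\ge\frac{\sqrt{aq}}{C}.$$

In contrast, $\Psi_{1/2}\le a\sqrt q$. The ratio is unbounded as $a\to0$.

**Random Walks.** Restrict $\mathcal B_{1/2}$ to paths with orthogonal increments. Then Theorem 2 holds with limit exactly $\Psi_{1/2}(A,Q)$, for every pool and all $A,Q$ (Appendix D). Here $P_{\boldsymbol\pi}$ solves the Riccati equation $PV_{\boldsymbol\pi}P=Q$. The same policy therefore matches, to first order, a Kalman filter and measurement schedule optimized for the true $Q$.

## 5 Conclusion

Optimal design under drift is governed by a geometric mean of the inverse information matrix and the drift matrix. The resulting minimax risk can be attained exactly, to first order, without knowing the drift. Doing so requires the labels to influence the design.

The results have limits. The minimax statements assume i.i.d. queries and fractional allocations, and the lower bounds use random paths constrained in mean square. The additive term is too large to be informative at moderate horizons. Outside the cases identified above, $\Psi_s^\star$ is characterized as the limit of a convex problem and is evaluated only up to an absolute constant.

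# Technical Appendix

## A Formal Definitions and Cited Results

### A.1 The Stationary Game

Let $\mathcal K_s(Q)$ be the set of autocovariance sequences $K$ of centered stationary increments $(\delta_t)_{t\in\mathbb Z}$ that satisfy $\operatorname{Cov}(\beta_h-\beta_0)\preceq h^{2s}Q$ for all $h\ge1$. This set is convex, and it is compact in the product topology. For $V\succ0$, and with $\|b\|_A^2=b^\top Ab$, define

$$\mathcal E(V,H,K)=\sum_k\operatorname{tr}(AH_kV^{-1}H_k^\top)+\mathbb E_K\Big\|\beta_0-\sum_kH_k\beta_{-k}\Big\|_A^2,$$

$$r(A,V,Q)=\inf_H\sup_{K\in\mathcal K_s(Q)}\mathcal E(V,H,K),\qquad r(A,Q)=\inf_{\boldsymbol\pi:\,V_{\boldsymbol\pi}\succ0}r(A,V_{\boldsymbol\pi},Q).$$

Since $\sum_kH_k=I$, the bias term involves only finitely many increments. Hence $\mathcal E$ is continuous and affine in $K$. It is jointly convex in $(V,H)$, because $(a,V)\mapsto a^\top V^{-1}a$ is jointly convex. By the minimax theorem [21], the supremum over $K$ can be exchanged with the infimum over $H$, or over $(\boldsymbol\pi,H)$.

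In dimension one, write $\psi_s(q)=r(1,1,q)$.

### A.2 Cited Results

**(T1) Szegő's theorem** [22]. Let $\mu$ be a finite symmetric measure on $[-\pi,\pi]$ with absolutely continuous part $f\,d\omega/2\pi$. The infimum of $\int|g|^2d\mu$ over real polynomials $g$ in $e^{-i\omega}$ with constant term $1$ is $\exp(\frac1{2\pi}\int\log f)$.

**(T2) The van Trees inequality** [23]. Suppose $\vartheta\sim\mathcal N(0,I)$, and the data have a smooth likelihood with prior-averaged Fisher information $\mathcal F$. Then the expected posterior covariance of $\vartheta$ is at least $(I+\mathcal F)^{-1}$.

**(T3) Online regression on intervals** [17, 18, 19]. For features in $\mathbb R^D$, labels in $[-Y,Y]$ and $\lambda>0$, there is a polynomial-time forecaster with $|u_t|\le Y$ such that, for every interval $\mathcal J$ and every $\theta$,

$$\sum_{\mathcal J}(u_t-y_t)^2-\sum_{\mathcal J}(\theta\cdot\varphi_t-y_t)^2\le\lambda\|\theta\|^2+Y^2D\log\Big(1+\frac1\lambda\sum_{\mathcal J}\|\varphi_t\|^2\Big)+CY^2\log T .$$

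It starts a clipped Vovk–Azoury–Warmuth forecaster in every round and combines them by Follow-the-Leading-History.

**(T4) Gaussian concentration** [24]. For a standard Gaussian vector $\chi$, with probability at least $1-2e^{-u^2/2}$,

$$\Big|\,\|m+N\chi\|-\big(\|m\|^2+\|N\|_F^2\big)^{1/2}\Big|\le(1+u)\|N\| .$$

This combines Lipschitz concentration with the Poincaré inequality.

**(T5) Self-normalized bound** [25]. Let $a_t$ be predictable, and let $\zeta_t$ be conditionally centered Gaussian with variance at most $v$. Put $S=1+\sum a_t^2$. With probability at least $1-\delta$, we have $(\sum a_t\zeta_t)^2\le vS\log(S/\delta^2)$.

## B Technical Lemmas

**Lemma 1 (Reduction to the stationary game).** *Under Assumptions 1–2, let $\bar r=\mathfrak R_T(\mathcal P;Q)/T<\infty$ and $\kappa>9\rho\bar r/\sigma^4$. Then $(1+\kappa)\bar r\ge r(A,Q)$. If $\mathcal P$ is label-oblivious and $\bar{\boldsymbol\pi}=\frac1T\sum_t\mathbb E\boldsymbol\pi_t$, then $\bar r\ge r(A,V_{\bar{\boldsymbol\pi}}+\kappa I,Q)$.*

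*Proof.* **The prior.** Fix $K\in\mathcal K_s(Q)$. Draw $\delta_2,\dots,\delta_T$ as a Gaussian sequence with autocovariance $K$, and independently draw $\beta_1\sim\mathcal N(0,\Lambda I)$. Suppose $\beta_{t+h}-\beta_t$ contains $m_t\le h$ of these increments. Then $\sum_tm_t\le hT$, so $\sum_tm_t^{2s}\le h^{2s}T$ because $2s\ge1$. Hence the prior belongs to $\mathcal B_s(Q)$.

**Information in the feedback.** Let $a_t=\hat y_t-z_t\cdot\beta_t$. Observing $\xi_t$ is equivalent to observing $X=|\mathcal N(\mu,1)|$ with $\mu=a_t/\sigma$. The score for $\mu$ is $X\tanh(\mu X)-\mu$. For $|\mu|\le1$ its variance is at most $\mu^2(\mathbb EX^4-1)\le9\mu^2$. For every $\mu$ its variance is at most $1$, by data processing. So the feedback carries information at most $9\rho a_t^2\sigma^{-4}I$ about $\beta_t$.

Given the past, the law of the data in round $t$ depends on the path only through $\beta_t$, and successive scores are martingale differences. The prior-averaged information about the path is therefore block diagonal, with blocks at most

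$$\tilde V_t=\mathbb EV_{\boldsymbol\pi_t}+\big(9\rho\sigma^{-4}\mathbb Ea_t^2+\kappa'\big)I .$$

Choose $\kappa'$ so that the average of the $\tilde V_t$ is $V_{\bar{\boldsymbol\pi}}+\kappa I$, with $\bar{\boldsymbol\pi}$ computed under the prior. Then $\kappa'\ge\kappa_0:=\kappa-9\rho\bar r/\sigma^4>0$.

Write the path as a linear image of a standard Gaussian vector, and apply (T2) to the data seen before $z_t$. The query $z_t$ is independent of these data and of the path. It follows that $\mathbb Ea_t^2$ is at least the Bayes risk for $\beta_t$, in $\|\cdot\|_A^2$, of the nonadaptive experiment $b_j\sim\mathcal N(\beta_j,\tilde V_j^{-1})$, $j\le t$. The Bayes estimator in that experiment is linear, say $\sum_{k<t}H_{t,k}b_{t-k}$.

**Normalization.** Put $\Delta=I-\sum_kH_{t,k}$. The error of this estimator is $\Delta\beta_1+Z$, with $Z$ independent of $\beta_1$. Its risk is $\Lambda\|A^{1/2}\Delta\|_F^2+\mathbb E\|Z\|_A^2$.

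Adding $\Delta$ to $H_{t,0}$ gives a filter with error $Z-\Delta(b_t-\beta_1)$. We have $\operatorname{Cov}(b_t-\beta_1)\preceq cI$ for $c=T^2\|Q\|+1/\kappa_0$. By the triangle and Cauchy–Schwarz inequalities, this change multiplies the risk by at most $1+c/\Lambda$.

**Averaging.** Average the normalized filters over $t$ to obtain $\bar H$. Since $H_{t,k}=0$ for $k\ge t$, the index of $\tilde V_{t-k}$ may be read modulo $T$. The average information is then the same at every lag. Joint convexity and stationarity of the increments give

$$(1+c/\Lambda)\,\bar r\ge\mathcal E(V_{\bar{\boldsymbol\pi}}+\kappa I,\bar H,K).$$

Now $V_{\bar{\boldsymbol\pi}}+\kappa I=(1+\kappa)V_{\boldsymbol\pi'}$ for the design $\boldsymbol\pi'=(\bar{\boldsymbol\pi}+\kappa\boldsymbol\pi^{\rm D})/(1+\kappa)$. The right side is therefore at least $(1+\kappa)^{-1}\inf_{\boldsymbol\pi,H}\mathcal E(V_{\boldsymbol\pi},H,K)$. Let $\Lambda\to\infty$, maximize over $K$, and apply the minimax theorem.

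For a label-oblivious policy, $\bar{\boldsymbol\pi}$ does not depend on the prior, so only the infimum over $H$ is needed. □

**Lemma 2 (The scalar game).** *For $q\le1$, $\psi_s(q)\ge q^p/6$. As $q\to0$, $\psi_1(q)\sim(12q/\pi^2)^{1/3}$.*

*Proof.* Let $u(\omega)=|1-e^{-i\omega}|^2$. Let the increments have spectral measure $F$, with absolutely continuous part $f\,d\omega/2\pi$. The transfer function of a scalar filter is $1-(1-e^{-i\omega})g$ for a polynomial $g$. If $g_0$ is its constant term, then

$$\mathcal E=1-2g_0+\int|g|^2\Big(dF+\frac{u\,d\omega}{2\pi}\Big).$$

Apply (T1), use $\int\log u=0$, and minimize over $g_0$. This gives

$$\inf_H\mathcal E=1-\exp\Big(-\frac1{2\pi}\int\log(1+f/u)\Big).\tag{1}$$

For the first claim, take $f=u\,\mathbb 1\{|\omega|\le\lambda\}$ with $\lambda=q^p$. Then

$$\operatorname{Var}(\beta_h-\beta_0)\le\frac\lambda\pi\min\{4,h^2\lambda^2\}\le\frac{2\lambda}\pi(h\lambda)^{2s}\le qh^{2s},$$

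so this choice is feasible. By (1), $\psi_s(q)\ge1-2^{-\lambda/\pi}\ge\lambda/6$.

For $s=1$, the only constraint is that $F$ has mass at most $q$. By concavity, the maximizer in (1) is $f=(\lambda^2-u)_+$, with $\lambda$ chosen to give mass $q$. As $\lambda\to0$, we have $q\sim2\lambda^3/(3\pi)$, and the integral in the exponent satisfies

$$\frac1{2\pi}\int\log(1+f/u)\sim\frac1\pi\int_0^\lambda2\log(\lambda/\omega)\,d\omega=\frac{2\lambda}\pi .$$

Eliminating $\lambda$ proves the second claim. □

**Lemma 3 (Diagonalization).** *Write $V^{1/2}QV^{1/2}=\sum_iq_iu_iu_i^\top$ with orthonormal $u_i$, and put $a_i=u_i^\top V^{-1/2}AV^{-1/2}u_i$. Then*

$$r(A,V,Q)\ge\sum_ia_i\psi_s(q_i),$$

*with equality if the $u_i$ also diagonalize $V^{-1/2}AV^{-1/2}$. For $V=V_{\boldsymbol\pi}$ we have $\sum_ia_iq_i^p=\operatorname{tr}(AP_{\boldsymbol\pi})$.*

*Proof.* Change coordinates so that $V=I$ and $Q=\operatorname{diag}(q_i)$. Let the coordinates drift independently, with $K_i\in\mathcal K_s(q_i)$.

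Consider first $A=\alpha\alpha^\top$. By independence, the mean squared error in $\alpha\cdot\beta_0$ is a sum over coordinates. In term $i$, the coefficients applied to coordinate $i$ sum to $\alpha_i$. That term is therefore at least $\alpha_i^2$ times the optimal scalar error under $K_i$. Sum over a rank-one decomposition of $A$, and maximize over each $K_i$.

If $A$ is diagonal, applying a nearly optimal scalar filter to each coordinate gives the reverse inequality. The last identity follows from the definition of $P_{\boldsymbol\pi}$. □

For general $A$, the drift can correlate the biases of different coordinates. The next lemma prevents this from costing more than a constant. It uses filters whose biases lie in nearly disjoint frequency bands.

**Lemma 4 (An explicit filter).** *Suppose $Mx^\top Qx\le\sigma^2$ on $\mathcal X$ and $\operatorname{tr}A\le\rho$. There are a design and a filter, with weight at most $5\sqrt d\,\ell$ and with windows that are powers of two in $[T]$, such that*

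$$\sup_{K\in\mathcal K_s(Q)}\mathcal E(V_{\boldsymbol\pi},H,K)\le C\big(\Psi_s(A,Q)+\rho/T\big).$$

*In particular, $r(A,Q)\le C\Psi_s(A,Q)$.*

*Proof.* Average a nearly optimal design with $\boldsymbol\pi^{\rm D}$. By monotonicity and homogeneity of $P_{\boldsymbol\pi}$, this gives $V=V_{\boldsymbol\pi}\succeq I/2$ with $\operatorname{tr}(AP_{\boldsymbol\pi})\le2\Psi_s+\rho/T$. Take $q_i,u_i$ as in Lemma 3. They satisfy $q_i\le\operatorname{tr}(VQ)\le1$.

Let $w_i$ be the largest power of two not exceeding $\min\{q_i^{-p},T/2\}$. Define

$$\Pi_w=V^{-1/2}\Big(\sum_{i:\,w_i=w}u_iu_i^\top\Big)V^{1/2},\qquad h_w=\Big(2-\frac1w\Big)\mathsf B_w-\Big(1-\frac1w\Big)\mathsf B_{2w},\qquad H=\sum_w\Pi_wh_w .$$

Since $\|\Pi_w\|\le\sqrt{2d}$, the weight of $H$ is at most $3\sqrt{2d}\,\ell$. The scalar filter $h_w$ satisfies

$$\sum_kh_{w,k}=1,\qquad\sum_kk\,h_{w,k}=0,\qquad\sum_k|h_{w,k}|\le2,\qquad\sum_kh_{w,k}^2\le\frac5{2w}.$$

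By Taylor's theorem, its transfer function obeys $|1-\hat h_w(\omega)|\le4\min\{1,w^2\omega^2\}$.

For this $H$, it suffices to bound the error when $A$ is replaced by a rank-one summand $aa^\top$. Put $\alpha_i=u_i^\top V^{-1/2}a$.

**Variance.** The variance is at most $\frac52\sum_i\alpha_i^2/w_i\le5\,a^\top P_{\boldsymbol\pi}a+20\|a\|^2/T$.

**Bias.** The process $f^w_t=a^\top\Pi_w\beta_t$ satisfies $\operatorname{Var}(f^w_h-f^w_0)\le h^{2s}\kappa_w$, where $\kappa_w=\sum_{i:\,w_i=w}\alpha_i^2q_i$. The bias is

$$\sum_w\Big(f_0^w-\sum_kh_{w,k}f^w_{-k}\Big).$$

Use the spectral representation of the increments to split it into the orthogonal bands $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$, for $j\ge0$. Frequency zero contributes nothing, because $h_w$ reproduces linear trends.

On band $j$ we have $|1-e^{i2^j\omega}|\ge1$. Comparing with $f^w_{2^j}-f^w_0$, the part of term $w=2^k$ in band $j$ has $L^2$ norm at most

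$$C\min\{1,4^{k-j}\}\,2^{sj}\sqrt{\kappa_w}\le C\,2^{-|j-k|/2}\,w^s\sqrt{\kappa_w}.$$

Apply the triangle inequality within each band and Young's convolution inequality across bands. The mean squared bias is at most

$$C\sum_ww^{2s}\kappa_w\le C\sum_i\alpha_i^2q_i^{1-2sp}=C\,a^\top P_{\boldsymbol\pi}a .$$

Summing over the rank-one summands proves the bound. Letting $T\to\infty$ proves the last claim. □

**Lemma 5 (Rescaling).** *The limit $\Psi^\star_s(A,Q)=\lim_{n\to\infty}n\,r(A,Q_n)$ exists and is at most $C\Psi_s(A,Q)$. For every $\delta>0$ there are a nonsingular design $\boldsymbol\pi$ and numbers $L,R_0,n_0$ with the following property. For every integer $m\ge1$ and every $n\ge mn_0$, some filter $H^{(m)}$ with windows in $\{m,2m,\dots,Lm\}$ and weight at most $R_0$ satisfies*

$$\sup_{K\in\mathcal K_s(Q_n)}\mathcal E(V_{\boldsymbol\pi},H^{(m)},K)\le\frac{\Psi_s^\star+\delta}{mn_0}.$$

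*Proof.* Define $\Psi_s^\star$ as the lower limit over real $n$. It is at most $C\Psi_s(A,Q)$ by Lemma 4, since $\Psi_s(A,Q_n)=\Psi_s(A,Q)/n$. Also $n\operatorname{tr}(AQ_n)\to0$. We can therefore choose $n_0$, $\boldsymbol\pi$ and $H$ such that

$$\Big(\sup_{K'\in\mathcal K_s(Q_{n_0})}\mathcal E(V_{\boldsymbol\pi},H,K')^{1/2}+\operatorname{tr}(AQ_{n_0})^{1/2}\Big)^2\le\frac{\Psi_s^\star+\delta}{n_0}.$$

Let $L$ be the longest window of $H$, and let $R_0$ be its weight. Set $H^{(m)}_{km+i}=H_k/m$ for $0\le i<m$. This multiplies each window by $m$, preserves the weight, and divides the variance by $m$. The bias is

$$\frac1m\sum_{i<m}\Big[(\beta_0-\beta_{-i})+\Big(\beta_{-i}-\sum_kH_k\beta_{-i-km}\Big)\Big].$$

Let $K\in\mathcal K_s(Q_n)$ with $n\ge mn_0$. The process $(\sqrt m\,\beta_{mt})_t$ has an increment autocovariance $K'\in\mathcal K_s(Q_{n_0})$. Moreover, $m\,\mathbb E\|\beta_0-\beta_{-i}\|_A^2\le\operatorname{tr}(AQ_{n_0})$ for $i<m$. The triangle inequality gives

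$$\big(m\,\mathcal E(V_{\boldsymbol\pi},H^{(m)},K)\big)^{1/2}\le\mathcal E(V_{\boldsymbol\pi},H,K')^{1/2}+\operatorname{tr}(AQ_{n_0})^{1/2},$$

which is the stated bound. Taking $m=\lfloor n/n_0\rfloor$ shows that the upper limit is at most $\Psi_s^\star+\delta$. □

Applied in dimension one, Lemma 5 shows that $c_s:=\lim_{q\to0}\psi_s(q)/q^p$ exists. Lemma 2 gives $c_s\ge1/6$ and $c_1=(12/\pi^2)^{1/3}$.

## C Analysis of the Policy: Proof of Theorem 5

Take $\rho=1$. Let $D=(d^2+d)|\mathcal W|$ be the number of features, let $a_t=\hat y_t-z_t\cdot\beta_t$, and abbreviate $L_{\mathcal J}=L_{\mathcal J}(\boldsymbol\pi^\star,H^\star)$.

Consider an interval $\mathcal J$ inside an epoch with start $t_0$ and state $\boldsymbol\pi$. The prediction errors of the parameter $\theta$ form the vector

$$e_{\mathcal J}(\theta)=(z_t\cdot\nu_t+\theta\cdot\varphi_t)_{t\in\mathcal J}=m_{\mathcal J}(\theta)+\Big(\sum_{k=0}^{t-t_0}z_t^\top H_k(\theta)\nu_{t-k}\Big)_{t\in\mathcal J}.$$

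Here $m_{\mathcal J}$ is affine in $\theta$ and is determined by the path, the queries and the noise before $t_0$. For any design $\boldsymbol\pi'$, put

$$F_{\mathcal J}(\theta,\boldsymbol\pi')=\|m_{\mathcal J}(\theta)\|^2+v_{\mathcal J}(\theta,\boldsymbol\pi').$$

This function is jointly convex. For a fixed design it is the squared norm of an affine function of $\theta$.

Write $H^\star=\sum_wC_w^\star\mathsf B_w$, and let $\theta^\star=(C_w^\star,-C_w^\star\nu_1)_w$. Set

$$\hat F_{\mathcal J}=F_{\mathcal J}(\hat\theta_{\mathcal J},\boldsymbol\pi),\qquad F^\star_{\mathcal J}=F_{\mathcal J}(\theta^\star,\boldsymbol\pi^\star).$$

Since $\epsilon I\preceq U_{\boldsymbol\pi'}\preceq dI$ for every design,

$$F_{\mathcal J}(\theta^\star,\boldsymbol\pi)\le(d/\epsilon)F^\star_{\mathcal J}.\tag{2}$$

### C.1 Concentration

**Lemma 6.** *With probability at least $1-CT^{-4}$, we have $\theta^\star\in\Theta$, $\max_ta_t^2\le\gamma$, and, for every interval $\mathcal J$ inside an epoch,*

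$$\hat F_{\mathcal J}^{1/2}\le\min_{\theta\in\Theta}F_{\mathcal J}(\theta,\boldsymbol\pi)^{1/2}+\sqrt\gamma,\tag{3}$$

$$\|a_{\mathcal J}\|\le\hat F_{\mathcal J}^{1/2}+\sqrt\gamma,\tag{4}$$

$$F^\star_{\mathcal J}\le(1+3\epsilon)L_{\mathcal J}+2\gamma/\epsilon.\tag{5}$$

*Proof.* Put $\zeta_t=z_t\cdot\nu_t'$. Gaussian tail bounds give, with the required probability, $|z_t\cdot\nu_t|\le Y/2$, $|\zeta_t|\le Y/2$ and $\|\nu_t\|\le\sqrt d\,Y$ for all $t$. On this event no label is clipped, $\theta^\star\in\Theta$, $a_t^2\le\gamma$, and $\|\varphi_t\|\le T^C$.

Generate the training noise as $\nu_t=U^{-1/2}\chi_t$, where $U$ is the current training information and the $\chi_t$ are independent standard Gaussian vectors. Fix $t_0\ge2$ and $\mathcal J\subseteq[t_0,T]$, and condition on the history before $t_0$. Consider the run in which the state is frozen from $t_0$ onward. If an epoch starts at $t_0$, this run agrees with the true run throughout that epoch. It is therefore enough to treat frozen runs, with a union bound over the at most $T^3$ pairs $(t_0,\mathcal J)$.

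**Training noise.** In the frozen run, $e_{\mathcal J}(\theta)=m_{\mathcal J}(\theta)+N\chi$, where

$$\|N\|_F^2=v_{\mathcal J}(\theta,\boldsymbol\pi),\qquad\|N\|\le\epsilon^{-1/2}\sum_k\|H_k(\theta)\|\le3R/\sqrt\epsilon .$$

Apply (T4) on a $T^{-C}$-net of $\Theta$, which has size $e^{CD\ell}$. On the event above, both $\|e_{\mathcal J}\|$ and $F_{\mathcal J}^{1/2}$ are Lipschitz in $\theta$, with a constant polynomial in $T$. Hence

$$\sup_{\theta\in\Theta}\Big|\,\|e_{\mathcal J}(\theta)\|-F_{\mathcal J}(\theta,\boldsymbol\pi)^{1/2}\Big|\le CR\sqrt{D\ell/\epsilon}.\tag{6}$$

**Least squares.** All vectors $e_{\mathcal J}(\theta)$ lie in a subspace of dimension at most $D+1$. In the frozen run, this subspace is independent of $\zeta_{\mathcal J}$. With the required probability, the projection $\zeta^\parallel$ of $\zeta_{\mathcal J}$ onto it satisfies $\|\zeta^\parallel\|^2\le C(D+\ell)/\epsilon$.

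The regression residual is $e_{\mathcal J}(\theta)-\zeta_{\mathcal J}$, so $\hat\theta_{\mathcal J}$ minimizes $\|e_{\mathcal J}(\theta)-\zeta^\parallel\|$. Thus $\|e_{\mathcal J}(\hat\theta_{\mathcal J})\|\le\|e_{\mathcal J}(\theta)\|+2\|\zeta^\parallel\|$ on $\Theta$. Together with (6), this proves (3) when $C_0$ is large.

**The forecaster.** Since $u_t-y_t=a_t-\zeta_t$, (T3) gives, for every $\theta\in\Theta$,

$$\|a_{\mathcal J}\|^2-2\,a_{\mathcal J}\cdot\zeta_{\mathcal J}\le\|e_{\mathcal J}(\theta)\|^2+2\|\zeta^\parallel\|\,\|e_{\mathcal J}(\theta)\|+CD\ell^2/\epsilon .$$

The error $a_t$ does not depend on $\zeta_t$. By (T5), $|a_{\mathcal J}\cdot\zeta_{\mathcal J}|\le C\sqrt{\ell/\epsilon}\,(1+\|a_{\mathcal J}\|)$. Completing the squares gives $\|a_{\mathcal J}\|\le\|e_{\mathcal J}(\theta)\|+C\ell\sqrt{D/\epsilon}$. Take $\theta=\hat\theta_{\mathcal J}$ and use (6) to obtain (4).

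**Noise from earlier epochs.** The choice $c_w=-C_w^\star\nu_1$ replaces the padding $b_1$ by $\beta_1$. Coordinate $t$ of $m_{\mathcal J}(\theta^\star)$ is therefore

$$z_t\cdot\Big(\sum_kH_k^\star\beta_{t-k}-\beta_t\Big)+\sum_{j=1}^{t_0-1}z_t^\top H^\star_{t-j}\nu_j .$$

We have $\|H_k^\star\|\le R/(k+1)$. For fixed $(t_0,t)$, and without conditioning on the history, the last sum is a martingale with conditionally Gaussian increments. Their variances total at most $R^2/(\epsilon(t-t_0+1))$.

By a union bound, its square is at most $C\ell R^2/(\epsilon(t-t_0+1))$ for all pairs $(t_0,t)$. These bounds sum over $t$ to at most $\gamma$. Now use $(x+y)^2\le(1+\epsilon)x^2+2y^2/\epsilon$ and $U_{\boldsymbol\pi^\star}\succeq(1-2\epsilon)V_{\boldsymbol\pi^\star}$ to obtain (5). □

### C.2 The Fitted Filter Gives a Design Gradient

**Lemma 7.** *On the event of Lemma 6, every interval $\mathcal J$ inside an epoch satisfies*

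$$(1-2\epsilon)\hat F_{\mathcal J}\le(1+2\epsilon)F^\star_{\mathcal J}+g_{\mathcal J}\cdot(\boldsymbol\pi^\star-\boldsymbol\pi)+\gamma d^2/\epsilon^5 .$$

*Moreover, with $v=v_{\mathcal J}(\hat\theta_{\mathcal J},\boldsymbol\pi)$, we have $0\le g_{\mathcal J,x}\le dv/\epsilon$ and $g_{\mathcal J}\cdot\boldsymbol\pi\le v\le\hat F_{\mathcal J}$.*

*Proof.* Drop the index $\mathcal J$, and put $\Delta=\nabla_\theta F(\hat\theta,\boldsymbol\pi)\cdot(\theta^\star-\hat\theta)$. Joint convexity gives

$$F^\star\ge\hat F+\Delta-g\cdot(\boldsymbol\pi^\star-\boldsymbol\pi).$$

For $\lambda\in(0,1]$, inequality (3) and the quadratic form of $F(\cdot,\boldsymbol\pi)$ give

$$\hat F-2\sqrt{\gamma\hat F}\le F\big(\hat\theta+\lambda(\theta^\star-\hat\theta),\boldsymbol\pi\big)\le\hat F+\lambda\Delta+2\lambda^2\big(\hat F+F(\theta^\star,\boldsymbol\pi)\big).$$

Take $\lambda=\epsilon^2/d$. Using (2) and $2\sqrt{\gamma\hat F}/\lambda\le\epsilon\hat F+\gamma/(\epsilon\lambda^2)$, we obtain

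$$-\Delta\le2\epsilon\hat F+2\epsilon F^\star+\gamma d^2/\epsilon^5 .$$

This proves the first claim.

For the second, write $v=\operatorname{tr}(SU^{-1})$ with $S\succeq0$ and $U=U_{\boldsymbol\pi}$. Then

$$0\le g_x=(1-2\epsilon)\frac M{\sigma^2}\,x^\top U^{-1}SU^{-1}x\le v\,\frac M{\sigma^2}\,x^\top U^{-1}x\le\frac{dv}\epsilon .$$

Also, $g\cdot\boldsymbol\pi=\operatorname{tr}\big(SU^{-1}(U-\epsilon I)U^{-1}\big)\le v$. □

### C.3 Summing over Epochs

Work on the event of Lemma 6. Let $N_{\mathcal I}$ be the number of closed epochs contained in $\mathcal I$.

**Counting epochs.** Each closed epoch contains an interval with $\hat F_{\mathcal J}>G$. By (2) and (3), that interval has $F^\star_{\mathcal J}\ge\epsilon G/(4d)$. By (5), it has $L_{\mathcal J}\ge\gamma d^2/(6\epsilon^6)$. These intervals are disjoint, so

$$N_{\mathcal I}\,\gamma d^2/\epsilon^5\le6\epsilon L_{\mathcal I}.\tag{7}$$

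**Design regret.** Remove round 1 and all closing rounds from $\mathcal I$. What remains splits into at most $N_{\mathcal I}+2$ intervals $\mathcal J$, each inside one epoch, whose state we denote by $\boldsymbol\pi_{\mathcal J}$. By the closing rule, each has $v_{\mathcal J}(\hat\theta_{\mathcal J},\boldsymbol\pi_{\mathcal J})\le G$. Lemma 7 then gives $0\le\eta g_{\mathcal J,x}\le\epsilon$.

With at most two exceptions, the $g_{\mathcal J}$ are the gains used in consecutive design updates. Since $e^u\le1+(1+\epsilon)u$ on $[0,\epsilon]$, each update increases $\log\pi_x$ by at least

$$\eta g_x-(1+\epsilon)\,\eta\,g\cdot\boldsymbol\pi+\log(1-1/T).$$

All state coordinates lie in $[1/(T|\mathcal X|),1]$. Sum over the updates and average over $x\sim\boldsymbol\pi^\star$. Each exceptional interval adds at most $\epsilon/\eta$, so

$$\sum_{\mathcal J}g_{\mathcal J}\cdot(\boldsymbol\pi^\star-\boldsymbol\pi_{\mathcal J})\le\epsilon\sum_{\mathcal J}\hat F_{\mathcal J}+C\ell/\eta .$$

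**Conclusion.** Sum Lemma 7 over the intervals, and apply (5) and (7). This gives

$$\sum_{\mathcal J}\hat F_{\mathcal J}\le(1+C\epsilon)L_{\mathcal I}+C\ell/\eta .$$

By (4), $\|a_{\mathcal J}\|^2\le(1+\epsilon)\hat F_{\mathcal J}+2\gamma/\epsilon$. Each of the at most $N_{\mathcal I}+2$ removed rounds costs at most $\gamma$. Using (7) again,

$$\sum_{t\in\mathcal I}a_t^2\le(1+C\epsilon)L_{\mathcal I}+C\ell/\eta,\qquad\text{where}\quad\frac\ell\eta=\frac{C_0d^6|\mathcal W|R^2\ell^3}{\epsilon^{10}}.$$

Finally, $|a_t|\le Y+|z_t\cdot\nu_t|$ always holds. By Cauchy–Schwarz, the complement of the event contributes at most $CY^2$ in expectation. Rescaling by $\rho$ proves Theorem 5. □

## D Proofs of Theorems 1–4

We first transfer Theorem 5 to the drift classes. Let $\operatorname{tr}Q\le1$, and fix a law in $\mathcal B_s(Q)$. The sequence $K_k=\frac1T\sum_{t\in\mathbb Z}\mathbb E\,\delta_{t+k}\delta_t^\top$ is positive semidefinite, so it is a stationary autocovariance.

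Under $K$, the second moment of any finite linear combination of increments equals $1/T$ times the sum of the second moments of all its shifts under the given law. It follows that $K\in\mathcal K_s(Q)$ and that $\mathbb EL_{[T]}(\boldsymbol\pi,H)\le T\mathcal E(V_{\boldsymbol\pi},H,K)$.

We also have $\mathbb E\max_t\|\beta_t-\beta_1\|^2\le T^2$. The path condition in Theorem 5 therefore fails with probability at most $T^{-4}$. On any path, the expected loss is at most $CT\rho Y^2$. Conditioning on the path and the queries, and inserting the default parameters, we obtain

$$\mathfrak R_T(\mathcal P^{\rm JDF};Q)\le\Big(1+\frac C\ell\Big)T\sup_{K\in\mathcal K_s(Q)}\mathcal E(V_{\boldsymbol\pi},H,K)+C\rho\,d^7\ell^{17}.\tag{8}$$

This holds for every nonsingular design and every filter with windows in $\mathcal W$ and weight at most $R$.

**Proof of Theorem 1.** The first condition gives $\operatorname{tr}(V_{\boldsymbol\pi}Q)\le1$ for every design, and in particular $\operatorname{tr}Q\le1$. The upper bound follows from (8) and Lemma 4.

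Lemmas 2 and 3 give $r(A,Q)\ge\Psi_s/6$. By Lemma 1, every policy satisfies $\bar r\,(1+9\rho\bar r/\sigma^4)\ge\Psi_s/6$. If $\bar r\le\Psi_s/6$, the factor in parentheses is at most $5/2$. In either case $\bar r\ge\Psi_s/15$. □

**Proof of Theorem 2.** Fix $\delta>0$, and take $\boldsymbol\pi,L,R_0,n_0$ from Lemma 5. Let $m$ be the largest integer not exceeding $n/n_0$ that has the form $k2^j$ with $k\le\ell/L$. Since $n,\ell\to\infty$, we have $m\sim n/n_0$.

For large $T$, the windows $m,\dots,Lm$ lie in $\mathcal W$, and $R_0\le R$. Since $n\ell^{17}/T\to0$, inequality (8) gives

$$\limsup\frac nT\,\mathfrak R_T(\mathcal P^{\rm JDF};Q_n)\le\Psi_s^\star+\delta .$$

In particular, $\mathfrak M_T(Q_n)/T\to0$. Lemma 1 then gives $\mathfrak M_T(Q_n)\ge(1-o(1))\,T\,r(A,Q_n)$. Hence both limits exist and equal the constant $\Psi_s^\star$ of Lemma 5, which is at most $C\Psi_s$.

The eigenvalues of $V_{\boldsymbol\pi}^{1/2}Q_nV_{\boldsymbol\pi}^{1/2}$ tend to zero uniformly in $\boldsymbol\pi$. Lemma 3 therefore gives $\Psi_s^\star\ge c_s\Psi_s$, with equality in the diagonal case. □

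**Proof of Theorem 3.** The function $\Phi_p$ is concave. Every maximizer is nonsingular: mixing a fraction $\delta$ of $\boldsymbol\pi^{\rm D}$ into a singular design gains order $\delta^p$ and loses only $O(\delta)$.

At a nonsingular design, the derivative of $\Phi_p$ with respect to $V_{\boldsymbol\pi}$ is $pP_{\boldsymbol\pi}$, and $\operatorname{tr}(V_{\boldsymbol\pi}P_{\boldsymbol\pi})=\Phi_p(\boldsymbol\pi)$. For a maximizer $\boldsymbol\pi^\star$, first-order optimality gives

$$\frac M{\sigma^2}\max_xx^\top P_{\boldsymbol\pi^\star}x=\Phi_p(\boldsymbol\pi^\star).$$

For every nonsingular $\boldsymbol\pi$, concavity gives

$$\frac M{\sigma^2}\max_xx^\top P_{\boldsymbol\pi}x\ge\operatorname{tr}(V_{\boldsymbol\pi^\star}P_{\boldsymbol\pi})\ge\frac{\Phi_p(\boldsymbol\pi^\star)-(1-p)\Phi_p(\boldsymbol\pi)}p\ge\Phi_p(\boldsymbol\pi^\star).$$

The last inequality is strict unless $\boldsymbol\pi$ is also a maximizer. This proves the equivalence. It also shows that $\Psi_s(A_{\boldsymbol\pi^\star},Q)=\frac{\sigma^2}M\Phi_p(\boldsymbol\pi^\star)$, so Theorem 2 gives the required lower bound at $\mu=\boldsymbol\pi^\star$.

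For any $\mu$, put $\boldsymbol\pi=(1-\delta)\mu+\delta\boldsymbol\pi^{\rm D}$. Then $A_\mu\preceq\frac{\sigma^2}{M(1-\delta)}V_{\boldsymbol\pi}$. The equality case of Lemma 3 gives

$$n\,r(V_{\boldsymbol\pi},V_{\boldsymbol\pi},Q_n)\to c_s\Phi_p(\boldsymbol\pi)\le c_s\Phi_p(\boldsymbol\pi^\star).$$

Since $r$ is monotone and homogeneous in $A$, letting $\delta\to0$ gives the upper bound. □

**Proof of Theorem 4.** (a) Let the pool consist of multiples of the coordinate vectors, with $V_{\boldsymbol\pi}=d\operatorname{diag}(\boldsymbol\pi)$. Let the queries be uniform on $e_1,\dots,e_d$, and put $Q^{(i)}=e_ie_i^\top$. By the diagonal case of Theorem 2, $\Psi_s^\star(I/d,Q^{(i)})=c_sd^{p-2}$.

A label-oblivious policy has $d\bar\pi_i\le1$ for some $i$. Let $\bar r=\mathfrak R_T(\mathcal P;Q_n^{(i)})/T$. The claim is trivial along any subsequence on which $\bar r$ stays bounded away from zero, so assume $\bar r\to0$.

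Apply Lemma 1 with $\kappa\to0$. Increasing the $i$th diagonal entry of the information matrix to $1+\kappa$ can only decrease $r$. Lemma 3 then gives

$$\bar r\ge\frac{\psi_s\big((1+\kappa)/n^{2s+1}\big)}{d(1+\kappa)}=\frac{c_s-o(1)}{dn}.$$

Dividing by $c_sd^{p-2}/n$ proves (a).

(b) Run the policy with its state frozen at $\boldsymbol\pi^{\rm D}$, so that its total allocation is always $\boldsymbol\pi^{\rm D}$. For $\boldsymbol\pi^\star=\boldsymbol\pi^{\rm D}$, the gain terms in Appendix C vanish. Hence (8) holds with information $I$.

For every nonsingular design, $V_{\boldsymbol\pi}\preceq dI$ implies $\mathcal E(I,H,K)\le d\,\mathcal E(V_{\boldsymbol\pi},H,K/d)$. If $K\in\mathcal K_s(Q_n)$, then $K/d\in\mathcal K_s(Q_{nd^p})$. Repeating the upper bound in Theorem 2 with $nd^p$ in place of $n$ gives the factor $d\cdot d^{-p}$. □

**The random-walk example.** Restrict $\mathcal B_{1/2}(Q)$ and $\mathcal K_{1/2}(Q)$ by requiring $\mathbb E\,\delta_t\delta_{t'}^\top=0$ for $t\ne t'$. The restricted set of autocovariances is convex and compact, and orthogonality of increments is preserved by subsampling. Lemmas 1 and 5 and inequality (8) therefore hold with the same proofs.

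The worst autocovariance now has $K_0=Q$. Under it, the errors of coordinatewise filters in Lemma 3 are uncorrelated, so that lemma is an equality for every $A$. Formula (1) with $f\equiv q$ gives the scalar value $1-e^{-\operatorname{arccosh}(1+q/2)}\sim\sqrt q$. The common limit in Theorem 2 is therefore $\Psi_{1/2}(A,Q)$. □
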